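# Long Steps Give Stochastic Softmax Policy Gradient a Stretched-Exponential Rate in Finite MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the last iterate of on-policy stochastic softmax policy gradient (PG) in finite Markov decision processes (MDPs). Lu et al. showed that exponentially decreasing step-sizes, which need no knowledge of the environment, give a rate between $\tilde{\mathcal O}(T^{-1/3})$ and $\tilde{\mathcal O}(1/T)$. Their result assumes that the probability of the optimal action stays bounded away from zero along the run. We give a different deterministic schedule, which alternates many short steps with one long step that penalizes the sampled action. When the optimal actions are unique, its expected suboptimality is $\exp(-\Omega(T^{1/4}))$ from any initialization, with no assumption on the trajectory. The schedule depends only on the horizon $T$ and the discount factor. For the version with a constant baseline, we prove that the exponent $1/4$ is optimal among all nonnegative, polynomially bounded deterministic schedules. Finally, for bandits, we obtain the same rate with explicit constants by letting the current policy trigger the long steps.

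**Keywords:** Policy Gradient, Step-size Schedules, Last-Iterate Convergence

## 1. Introduction

Tabular softmax policy gradient converges to an optimal policy even though its objective is not concave [1]. With exact gradients and a small constant step-size, the rate is $\Theta(1/T)$ [11]. With on-policy samples, rates of $\tilde{\mathcal O}(T^{-1/3})$ [16], $\mathcal O(T^{-1/2})$ [12] and $\mathcal O(1/T)$ [13] have been derived, each with step-sizes that depend on unknown features of the environment.

Lu et al. [9, 10] removed this dependence by using a schedule that decays exponentially over a known horizon $T$. Their Theorems 2 and 3 in [9] interpolate between $\tilde{\mathcal O}(T^{-1/3})$ and $\tilde{\mathcal O}(1/T)$. Both assume that a Łojasiewicz constant $\mu$, which depends on the random trajectory, is positive. They leave the removal of this assumption open.

Subsequent work proved almost sure convergence for every constant step-size in bandits [14] and finite-horizon MDPs [15]. Baudry et al. [3] showed that constant step-sizes above a gap-dependent threshold can incur polynomial regret, and Lattimore [7] proved polylogarithmic regret for a small gap-dependent step-size. To our knowledge, every published rate for this update is of order $1/T$ or slower. We show that a schedule fixed in advance can be faster than every polynomial.

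**Contribution 1:** In Section 3, we give a deterministic schedule with expected last-iterate error $\exp(-\Omega(T^{1/4}))$ in finite MDPs. On a fixed problem, accuracy $\epsilon$ then takes $\mathcal O(\ln^4(1/\epsilon))$ iterations, compared with between $\tilde{\mathcal O}(1/\epsilon)$ and $\tilde{\mathcal O}(1/\epsilon^3)$ in [9]. No assumption on $\mu$ is needed.

**Contribution 2:** In Section 4, we prove a lower bound of $\exp(-\mathcal O(T^{1/4}\ln^3 T))$ for the estimator with a baseline. It holds on every two-armed bandit, even for schedules tuned to that bandit.

**Contribution 3:** In Section 5, we give a two-valued step-size rule for bandits with an explicit bound for every $T$. This bound takes effect after a number of iterations polynomial in the number of arms and the inverse gap.

## 2. Problem Formulation and Background

We consider a finite MDP $(\mathcal S,\mathcal A,\mathcal P,r,\rho,\gamma)$ with $K:=|\mathcal A|\ge2$ actions and discount factor $\gamma\in[0,1)$. Rewards lie in $[0,1]$ and have means $r(s,a)$. We write $H:=1/(1-\gamma)$. A bandit is the case $|\mathcal S|=1$, $\gamma=0$.

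For a policy $\pi$, let $V^\pi$, $Q^\pi$ and $A^\pi=Q^\pi-V^\pi$ be its value, action-value and advantage functions. Let $d^\pi$ be its discounted state distribution started from $\rho$. The policy is $\pi_\theta(a|s)\propto\exp(\theta(s,a))$, and the objective is $f(\theta):=V^{\pi_\theta}(\rho)$, with supremum $f^*$. Its gradient is
$$\nabla f(\theta)(s,a)=H\,d^{\pi_\theta}(s)\,\pi_\theta(a|s)\,A^{\pi_\theta}(s,a).\tag{1}$$

We make two assumptions throughout.

- The initial distribution has full support: $\rho_{\min}:=\min_s\rho(s)>0$. Hence $d^\pi(s)\ge\rho_{\min}/H$.
- Each state has a unique optimal action $a^*(s)$. Hence $\Delta:=\min_s\min_{a\ne a^*(s)}[V^*(s)-Q^*(s,a)]>0$.

The bandit analysis in [9] also assumes a unique optimal action, and its fast rate requires all rewards to be distinct. We allow ties among suboptimal actions.

A subscript $t$ refers to the policy $\pi_t:=\pi_{\theta_t}$, and $\mathbb E_t$ conditions on everything before the samples of iteration $t$.

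## 3. Stochastic Policy Gradient With Long Steps

At iteration $t$, each state $s$ has an action $a_t(s)\sim\pi_t(\cdot|s)$, a weight $W_t(s)\in\{0\}\cup[\rho_{\min}/H,1]$ and a return $R_t(s)\in[0,1]$. We require
$$\mathbb E_t[W_t(s)\mid a_t(s)=a]=d_t(s),\qquad \mathbb E_t[W_t(s)R_t(s)\mid a_t(s)=a]=d_t(s)\,Q_t(s,a)/H.$$
For a constant baseline $b$, and with $e_a$ the unit vector of action $a$, define
$$\nabla\widetilde f(\theta_t)(s,\cdot):=H^2\,W_t(s)\,(R_t(s)-b)\,\big(e_{a_t(s)}-\pi_t(\cdot|s)\big).\tag{2}$$
This estimator is bounded and unbiased. It covers three standard cases.

- **Bandits.** Take $W_t=1$ and let $R_t$ be the observed reward. With $b=0$, this is the importance sampling estimator of [9].
- **The MDP estimator of [9, 12].** Take $W_t(s)=d_t(s)$, $R_t(s)=Q_t(s,a_t(s))/H$ and $b=0$.
- **One trajectory per iteration.** Follow $\pi_t$ from $\rho$ for a geometric time to reach $s_t\sim d_t$, and set $W_t(s)=\mathbb 1\{s=s_t\}$. Play $a_t(s_t)$, continue with $\pi_t$ for a second geometric time, and let $R_t$ be the last reward.

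**Update 1** *(Stochastic Softmax PG)* $\quad\theta_{t+1}=\theta_t+\eta_t\nabla\widetilde f(\theta_t)$.

With $m:=\lfloor T^{1/4}\rfloor$, our schedule is
$$H^2\eta_t=\begin{cases}m^{-3/2}&\text{if } t\le m^2\quad\text{(warm-up)},\\ \pm400\,m&\text{if } t\in\{2m^2,3m^2,\dots\}\quad\text{(long steps)},\\ 1/m&\text{otherwise.}\end{cases}\tag{3}$$
A long step must penalize the sampled action. There are two ways to arrange this.

- **Variant A (positive step-sizes).** Use $b=2$ and the plus sign. Set $\chi:=\rho_{\min}/H$.
- **Variant B (the unmodified estimator).** Use $b=0$ and the minus sign. Here we assume that, for some unknown $r_{\min}>0$, all mean rewards and all nonzero values of $R_t(s)$ are at least $r_{\min}$. This holds for the noise-free estimators of [9] whenever the rewards are positive. Set $\chi:=r_{\min}\rho_{\min}/H$.

The following theorem is proved in Appendix B.

**Theorem 1** *Run Update 1 from any $\theta_1$ with the schedule (3), in either variant. There is a constant $C$, independent of $T$, such that for every $T\ge1$,*
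$$\mathbb E[f^*-f(\theta_{T+1})]\le C\exp\big(-c\,T^{1/4}\big),\qquad c:=10^{-6}\min\{\Delta/H,\ \chi\}.$$

As in [9], the step-sizes are fixed in advance, each iteration uses one on-policy gradient sample, and the guarantee is in expectation. The constant $c$ depends neither on the initialization nor on the number of actions.

The exponent has a simple informal explanation. After $m^2$ steps of size $1/m$, suboptimal actions have probability $\mathcal O(1/m)$, except on an event of probability $e^{-\Omega(m)}$. The next long step has two possible effects.

- If it samples the optimal action, the score vector has size $\mathcal O(1/m)$. The logits move back by $\mathcal O(1)$, which prevents suboptimal actions from becoming much rarer than $1/m$.
- If it samples a suboptimal action, the logits move forward by $\Omega(m)$. The suboptimal probability drops to $e^{-\Omega(m)}$ and stays there.

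Each attempt succeeds with probability about $1/m$, so $m^2$ attempts all fail with probability $e^{-\Omega(m)}$. These attempts take $m^4$ iterations in total.

Occasional long steps are known to accelerate deterministic gradient descent on convex problems [2, 6], through a different mechanism. Chung et al. [5] observed that the baseline determines whether PG commits to the sampled action or moves away from it, and Variant A builds on this observation. The trade-off of Mei et al. [12] between speed and almost sure convergence concerns a single infinite run. It does not conflict with Theorem 1, whose schedule depends on $T$.

The constant $C$ is not explicit and can be very large. Our proof requires $\ln T$ to be at least of order $H^2/(\rho_{\min}\Delta)$. It also requires the warm-up to reach a neighbourhood of the optimal policy, and small-step PG can be extremely slow to do so even with exact gradients [8]. Theorem 1 therefore improves the dependence on $T$ but makes no claim about moderate horizons. Section 5 addresses this for bandits.

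## 4. Lower Bound for Deterministic Schedules

A more elaborate schedule might use many different step lengths. The next result, proved in Appendix C, shows that in Variant A this can only change logarithmic factors in the exponent.

**Theorem 2** *Consider any two-armed bandit with rewards in $[0,1]$ and gap $\Delta>0$. Run Update 1 with $b=2$, $\theta_1=0$ and any deterministic step-sizes $\eta_1,\dots,\eta_T\in[0,T^k]$, where $k\ge1$. With $L:=(k+1)\ln T+3$,*
$$\mathbb E[f^*-f(\theta_{T+1})]\ge\Delta\exp\big(-81\,L^3\lceil T^{1/4}\rceil\big).$$

The Variant A schedule belongs to this class for large $T$. Hence the best error in the class is $\exp(-T^{1/4+o(1)})$ on every two-armed bandit with a positive gap. Theorem 2 allows the step-sizes to depend on the reward distributions, so knowing the environment would not improve the exponent.

## 5. Stochastic Policy Gradient With Triggered Long Steps

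The schedule (3) needs a long horizon because it cannot observe how concentrated the policy is before a long step. The learner does have this information, and using it gives explicit constants. We prove the following in Appendix D.

**Theorem 3** *Consider a $K$-armed bandit, and let $b=2$, $\theta_1=0$ and $m=\lfloor T^{1/4}\rfloor$. Run Update 1 with $\eta_t=m$ if $\max_a\pi_t(a)\ge1-1/m$, and with $\eta_t=1/m$ otherwise. For every $T\ge1$,*
$$\mathbb E[f^*-f(\theta_{T+1})]\le4KT\exp\Big(-\frac{\Delta^2\,m}{160\,K^2}\Big).$$

The step-size is chosen before the action is sampled, so each update is still an unbiased gradient step. The number of iterations needed for accuracy $\epsilon$ is polynomial in $K$, $1/\Delta$ and $\ln(1/\epsilon)$, and the algorithm does not use $\Delta$.

## 6. Discussion

The last iterate of stochastic softmax PG can converge faster than any polynomial, using step-sizes fixed in advance and no assumption on the trajectory. Our bounds concern the PG iterate itself. Bandit algorithms that may output a separate recommendation attain error $e^{-\Omega(T)}$ [4], which Theorem 2 rules out for the schedules it covers.

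Three questions remain open. The first is whether Theorem 1 extends to several optimal actions per state. The second is whether Theorem 2 extends to signed step-sizes, which would make Variant B tight. The third is the best exponent for policy-dependent rules such as the one in Theorem 3. We have not optimized numerical constants or evaluated the schedules empirically.

# Supplementary Material

## Organization of the Appendix

Appendix A fixes notation. Appendices B, C and D prove Theorems 1, 2 and 3. Appendix E states the external results we use.

## Appendix A. Definitions

Let $\sigma_t:=H^2\eta_t$ and $X_t(s):=W_t(s)(R_t(s)-b)$. Update 1 becomes
$$\theta_{t+1}(s,\cdot)=\theta_t(s,\cdot)+\sigma_tX_t(s)\big(e_{a_t(s)}-\pi_t(\cdot|s)\big).$$
In both variants $X_t(s)$ has a fixed sign, and $\sigma_tX_t(s)\le0$ at every long step. Moreover,
$$|X_t(s)|\in\{0\}\cup[\chi,2],\qquad \mathbb E_t[X_t(s)^2\mid a_t(s)=a]\le4d_t(s),\tag{4}$$
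$$\mathbb E_t\big[|X_t(s)|\ \big|\ a_t(s)=a\big]=\omega^{\pi_t}(s,a)\ge\chi,\quad\text{where }\ \omega^\pi(s,a):=d^\pi(s)\,\big|Q^\pi(s,a)/H-b\big|.\tag{5}$$

When the state is fixed, we omit it. Define the suboptimal probability, the *margin* and its increment by
$$p_t:=1-\pi_t(a^*),\qquad x_t:=\ln\frac{1-p_t}{p_t},\qquad\delta_t:=x_{t+1}-x_t.$$
Then $p_t\le e^{-x_t}$ and $|\ln p_{t+1}-\ln p_t|\le|\delta_t|$. With $w_a:=\pi_t(a)/p_t$ for $a\ne a^*$, let
$$\Gamma_t:=\frac{d_t}{H}\Big[\pi_t(a^*)A_t(a^*)-\sum_{a\ne a^*}w_a\,\pi_t(a)A_t(a)\Big].$$

A step is *short* if $0<\sigma_t\le1/m$, which includes the warm-up. A *hit* at $s$ is a long step with $a_t(s)\ne a^*(s)$ and $X_t(s)\ne0$.

## Appendix B. Long-Step Proofs

### B.1. Evolution of the Margin

In this subsection the state is fixed, and $\sigma_t$ may be any function of the past.

**Lemma 4** *Let $z:=\sigma_tX_t$.*

*(a) If $a_t=a^*$, then $\delta_t=z\,p_t\,\phi$ for some $\phi\in[1,2]$.*

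*(b) If $a_t\ne a^*$, then $\delta_t=-z\,\phi$ for some $\phi\in[1-2p_t,\,2]$.*

*(c) We have $|\delta_t|\le4|\sigma_t|$, $\ \mathbb E_t\delta_t^2\le20\sigma_t^2d_tp_t$ and $\mathbb E_t\delta_t\ge\sigma_t\Gamma_t-3\sigma_t^2d_tp_t$.*

**Proof** For $a\ne a^*$, let $\xi_a$ be the increment of $\theta(a^*)-\theta(a)$. Then $\delta_t=-\ln\sum_{a\ne a^*}w_ae^{-\xi_a}$, which lies between the smallest and the largest $\xi_a$. The update gives
$$\xi_a=\begin{cases}z\,(p_t+\pi_t(a))&\text{if }a_t=a^*,\\ -z\,(1-p_t+\mathbb 1\{a=a_t\}-\pi_t(a))&\text{otherwise.}\end{cases}$$
Since $0\le\pi_t(a)\le p_t$, parts (a) and (b) follow. Together with (4), they give $|\delta_t|\le4|\sigma_t|$ and
$$\mathbb E_t\delta_t^2\le4\sigma_t^2d_t\big[4p_t^2(1-p_t)+4p_t\big]\le20\sigma_t^2d_tp_t.$$

The numbers $\xi_a$ lie in an interval of length $|z|p_t$ in the first case and $2|z|$ in the second. By Lemma 10(a), $\sum_aw_a\xi_a-\delta_t$ is at most $z^2p_t^2/8$ and $z^2/2$, respectively. Its expectation is therefore at most $4\sigma_t^2d_t(p_t^2/8+p_t/2)\le3\sigma_t^2d_tp_t$. Finally, $\mathbb E_t\sum_aw_a\xi_a=\sigma_t\Gamma_t$ because (2) is unbiased. ∎

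**Lemma 5** *Let $\alpha\in(0,1]$ and $m\ge12/\alpha$. Call a step regular if it is short and $\Gamma_t\ge\alpha d_tp_t$. With probability at least $1-Te^{-\alpha m/80}$, the following hold for all $1\le t'<t''\le T+1$.*

*(a) $\displaystyle\sum_{t\in[t',t'')\text{ regular}}\Big(\delta_t-\frac\alpha2\sigma_td_tp_t\Big)\ge-1$.*

*(b) If every step in $[t',t'')$ is regular, with $\sigma_t=1/m$ and $d_t\pi_t(a^*)\ge\nu>0$, then $\displaystyle e^{-x_{t''}}\le\frac{2em}{\alpha\nu\,(t''-t')}$.*

**Proof** Let $\lambda:=\alpha m/80$. At a regular step, $|\lambda\delta_t|\le1$. Using $e^y\le1+y+y^2$ for $|y|\le1$ and Lemma 4(c),
$$\mathbb E_te^{-\lambda\delta_t}\le1-\lambda\sigma_td_tp_t\Big(\alpha-\frac3m-\frac{20\lambda}m\Big)\le\exp\Big(-\frac{\lambda\alpha}2\sigma_td_tp_t\Big).$$
For fixed $t'$, the exponential of $-\lambda$ times the sum in (a) is thus a supermartingale in $t''$. Lemma 10(b) and a union bound over $t'$ give (a).

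We deduce (b) from (a). Let $G_t:=\frac\alpha{2m}\sum_{i=t}^{t''-1}d_ip_i$. By (a), $e^{-x_t}\ge e^{-x_{t''}}e^{G_t-1}$ for $t\in[t',t'')$. Also $d_tp_t=d_t\pi_t(a^*)e^{-x_t}\ge\nu e^{-x_t}$. Hence
$$e^{-G_{t+1}}-e^{-G_t}\ge e^{-G_t}(G_t-G_{t+1})\ge\frac{\alpha\nu}{2em}\,e^{-x_{t''}}.$$
Summed over $t\in[t',t'')$, the left side is at most $1$. ∎

### B.2. The Warm-up

The next lemma is the continuous-time counterpart of [1, Theorem 5.1]. As in that work, the proof compares the other logits with the logit of an improving action.

**Lemma 6** *Along the flow $\dot\vartheta=\nabla f(\vartheta)/H^2$ with $\vartheta(0)=\theta_1$, the margin of every state tends to infinity.*

**Proof** The flow exists for all times because $\nabla f$ is Lipschitz. Each $\dot\vartheta(s,a)$ has the sign of $A(s,a)$. By Lemma 9(a), the value of every state is nondecreasing, so $V$, $Q$ and $A$ converge.

Suppose some $A(s,a)$ has a positive limit. Then $A(s,a)\ge\epsilon>0$ from some time on. Omitting $s$, put $D:=\ln(KH/\epsilon)>0$ and
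$$\Phi:=\sum_{a'}\big(\vartheta(a')-\vartheta(a)+D\big)_+.$$
Let $\mathcal B$ be the set of actions whose summand is positive. It contains $a$. For $a'\notin\mathcal B$ we have $\pi(a')\le e^{-D}\pi(a)$, so (1) gives $|\dot\vartheta(a')|\le\dot\vartheta(a)/K$. Since $\sum_{a'}\dot\vartheta(a')=0$, at almost every later time
$$\dot\Phi=-\sum_{a'\notin\mathcal B}\dot\vartheta(a')-|\mathcal B|\,\dot\vartheta(a)\le0.$$
Thus $\Phi$ is bounded and $\pi(a|s)$ is bounded away from zero. Then $\dot f=\|\nabla f\|_2^2/H^2$ is also bounded away from zero, which contradicts $f\le H$.

All limiting advantages are therefore nonpositive, so the limiting value is $V^*$. The claim follows from $V^*(s)-V^\pi(s)\ge\Delta\,(1-\pi(a^*(s)|s))$. ∎

**Lemma 7** *For every $\underline x$ there are $\bar x,c'>0$ with the following property. For all large $m$, there is a deterministic $t_0\le m^2$ such that, with probability at least $1-2|\mathcal S|Ke^{-c'm^{3/2}}$, every state satisfies $\underline x+1\le x_{t_0}(s)\le\bar x$.*

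**Proof** By Lemma 6, there is $\tau>0$ such that all margins of the flow are at least $\underline x+2$ from time $\tau$ on. Let $h:=m^{-3/2}$, $n:=\lceil\tau/h\rceil$ and $t_0:=n+1$. For large $m$, we have $t_0\le m^2$.

Write $g:=\nabla f/H^2$, which is bounded and $8H$-Lipschitz. For $j\le n$,
$$\theta_{j+1}=\theta_1+h\sum_{i=1}^jg(\theta_i)+M_j,\qquad \vartheta(jh)=\theta_1+h\sum_{i=1}^jg\big(\vartheta((i-1)h)\big)+\mathcal O(h).$$
Here $M_j$ is a martingale whose coordinates have increments bounded by $4h$. Subtracting and applying the discrete Grönwall inequality,
$$\|\theta_{t_0}-\vartheta(nh)\|_2\le e^{8H(\tau+1)}\Big(\max_{j\le n}\|M_j\|_2+\mathcal O(h)\Big).$$
We have $nh^2\le(\tau+1)h$. Applying Lemma 10(c) to each coordinate shows that the right side is at most $1/2$ with the stated probability. Margins are $2$-Lipschitz in $\theta$, and those of the flow are bounded on $[\tau,\tau+1]$. ∎

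### B.3. Every State Receives a Hit

At the optimal policy, $\omega^{\pi^*}(s,a)\le2\,\omega^{\pi^*}(s,a^*(s))$ for every $a$. In Variant A this holds because $2-Q^*/H\in[1,2]$, and in Variant B because $a^*(s)$ maximizes $Q^*(s,\cdot)$. Put
$$\omega(s):=\tfrac34\,\omega^{\pi^*}(s,a^*(s))\in\big[\tfrac34\chi,\tfrac32\big].$$
By continuity in $\pi$, we can fix $\underline x\ge\ln3$ such that on the region $\mathcal G:=\{\theta:\text{all margins are at least }\underline x\}$, every state satisfies
$$\max_{a\ne a^*(s)}A^\pi(s,a)\le-\frac\Delta2,\qquad\omega^\pi(s,a^*(s))\ge\omega(s),\qquad\max_a\omega^\pi(s,a)\le3\omega(s).\tag{6}$$
On $\mathcal G$ we also have $p_t\le1/4$.

**Lemma 8** *Fix a state $s$, and condition on any history up to $t_0$ on which the event of Lemma 7 holds. For large $m$, the probability that $\theta_t\in\mathcal G$ for all $t\in[t_0,T]$ and $s$ receives no hit is at most*
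$$4\exp\Big(-\frac{\chi\,(m^2-2)}{192000\,m}\Big)+80\,T\,e^{-m/400}.$$

**Proof** Write $\kappa:=400$, $\omega:=\omega(s)$ and $v_t:=e^{x_t}/m$. For large $m$ we have $v_{t_0}\le1$. On $\mathcal G$,
$$\frac3{4m}\le v_tp_t\le\frac1m.\tag{7}$$
Let $I_t$ be the indicator of the event that $\theta_i\in\mathcal G$ and $v_i\le m$ for all $i\in[t_0,t]$, and that $s$ has no hit before step $t$.

*Short steps.* Suppose $I_t=1$. Since $|\delta_t|\le4/m\le1$, we have $|v_{t+1}-v_t|\le2v_t|\delta_t|\le8$. Lemma 4(a), (b) and (6) give $\mathbb E_t|\delta_t|\le12\omega p_t/m$. By (7), $\mathbb E_t|v_{t+1}-v_t|\le24\omega/m^2$. Using $e^y\le1+2|y|$ for $|y|\le1$,
$$\mathbb E_t\,e^{(v_{t+1}-v_t)/\kappa}\le1+\frac{48\,\omega}{\kappa m^2}\le\exp\Big(\frac\omega{8m^2}\Big).\tag{8}$$

*Long steps.* Suppose $I_t=1$. If the step is not a hit, then $v_{t+1}\le v_t$ by Lemma 4. We distinguish two cases.

First let $v_t\ge2\kappa$. Then $\zeta:=\kappa m|X_t|p_t\le1$ by (7). If $a_t=a^*$, Lemma 4(a) and (7) give
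$$v_{t+1}-v_t\le-v_t(1-e^{-\zeta})\le-\frac{v_t\zeta}2\le-\frac38\kappa|X_t|.$$
By convexity, $e^{-3y/8}\le1-y/4$ on $[0,2]$. With (6) and $1-p_t\ge3/4$, this yields
$$\mathbb E_t\big[\mathbb 1\{\text{no hit}\}\,e^{(v_{t+1}-v_t)/\kappa}\big]\le1-\frac{3\omega}{16}.\tag{9}$$

Now let $v_t<2\kappa$. Then $p_t\ge3/(8\kappa m)$ by (7). By (4) and (5), $X_t\ne0$ with probability at least $\chi/2$ given any action. A hit therefore has conditional probability at least
$$\beta:=\frac{\chi}{6\kappa m}.\tag{10}$$

*Combining the steps.* The long steps occur at $t_j:=jm^2$ for $2\le j\le J:=\lfloor T/m^2\rfloor$, and $J\ge m^2$. Define
$$P_j:=\mathbb E[I_{t_j}],\qquad E_j:=\mathbb E\big[I_{t_j}e^{v_{t_j}/\kappa}\big],\qquad F_j:=\mathbb E\big[I_{t_j}\mathbb 1\{v_{t_j}<2\kappa\}\big].$$
By (8), $E_2\le e^{1/\kappa+\omega/4}\le2$. For $2\le j<J$, inequalities (8)–(10) and $\omega\le3/2$ give
$$P_{j+1}\le P_j-\beta F_j,$$
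$$E_{j+1}\le e^{\omega/8}\Big[\Big(1-\frac{3\omega}{16}\Big)E_j+\frac{3\omega}{16}e^2F_j\Big]\le\Big(1-\frac\omega{20}\Big)E_j+2\omega F_j.$$
Since $F_j\le1$, induction gives $E_j\le40$.

Let $U_j:=P_j+\frac\beta{2\omega}E_j$. We have $U_j\le2E_j$, because $P_j\le E_j$ and $\beta\le2\omega$. The terms in $F_j$ cancel, leaving
$$U_{j+1}\le U_j-\frac\beta{40}E_j\le\Big(1-\frac\beta{80}\Big)U_j.$$
Hence $P_J\le4e^{-\beta(m^2-2)/80}$, which is the first term of the bound.

On the event in the statement, either $I_{t_J}=1$, or some short step $t<t_J$ has $I_t=1$ and $v_{t+1}>m$. For any short step $t\in[t_0,t_J)$, (8) and $E_j\le40$ give $\mathbb E[I_te^{v_{t+1}/\kappa}]\le80$. Markov's inequality and a union bound over $t$ give the second term. ∎

### B.4. Proof of Theorem 1

**Proof** The suboptimality is at most $H$, so it suffices to treat large $m$. Since $\sum_a\pi_t(a)A_t(a)=0$, condition (6) implies that on $\mathcal G$
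$$\Gamma_t=-\frac{d_t}H\sum_{a\ne a^*}(1+w_a)\,\pi_t(a)A_t(a)\ge\alpha\,d_tp_t,\qquad\alpha:=\frac\Delta{2H}.$$
Thus every short step taken from $\mathcal G$ is regular at every state. It also satisfies $d_t\pi_t(a^*)\ge\nu:=3\rho_{\min}/(4H)$. We work on the event where Lemma 7 holds and Lemma 5 holds at all states.

*The iterates stay in $\mathcal G$.* Suppose all margins are at least $\underline x+1$ at some time, as they are at $t_0$. By Lemma 5(a) and induction on the steps, they remain at least $\underline x$ until the next long step.

That long step is preceded by $m^2-1$ regular steps of size $1/m$. Just before it, Lemma 5(b) gives $p_t\le e^{-x_t}\le C_1/m$ at every state, with $C_1:=4e/(\alpha\nu)$. By Lemma 4(a) and (b), a long step from $\mathcal G$ satisfies
$$\delta_t\ge-1600\,m\,p_t.\tag{11}$$
After the long step, all margins are therefore at least $\ln(m/C_1)-1600\,C_1$, which exceeds $\underline x+1$ for large $m$. Repeating the argument shows that $\theta_t\in\mathcal G$ for all $t\in[t_0,T+1]$.

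*A hit is permanent.* By Lemma 4(b), a hit at $s$ increases the margin by at least $400m\chi(1-2p_t)\ge200\chi m$. By Lemma 5(a), all subsequent short steps together lower it by at most $1$. While the margin is at least $200\chi m-2$, inequality (11) shows that the subsequent long steps together lower it by at most $1600\,mT\,e^{2-200\chi m}$. This is at most $1$ for large $m$, since $T\le16m^4$. By induction, $x_{T+1}(s)\ge200\chi m-2$.

*Conclusion.* If every state receives a hit, Lemma 9(c) gives $f^*-f(\theta_{T+1})\le H^2e^{2-200\chi m}$. Adding the failure probabilities from Lemmas 5, 7 and 8,
$$\begin{aligned}\mathbb E[f^*-f(\theta_{T+1})]\le{}&H^2e^{2-200\chi m}+2H|\mathcal S|Ke^{-c'm^{3/2}}\\&+H|\mathcal S|\Big(Te^{-\frac{\Delta m}{160H}}+4e^{-\frac{\chi(m^2-2)}{192000\,m}}+80Te^{-\frac m{400}}\Big).\end{aligned}$$
Since $m\ge T^{1/4}-1$ and $\chi\le1$, each term is $\mathcal O(e^{-cT^{1/4}})$. ∎

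## Appendix C. Proof of Theorem 2

**Proof** Let arm 1 be optimal, so that $x_t=\theta_t(1)-\theta_t(2)$ and $f^*-f(\theta_t)=\Delta p_t$. Because $X_t\in[-2,-1]$, the update has the following effect:

- drawing arm 1 lowers $x_t$ by an amount in $[2\eta_tp_t,\ 4\eta_tp_t]$;
- drawing arm 2 raises $x_t$ by an amount in $[0,\ 4\eta_t(1-p_t)]$.

In this proof $m:=\lceil T^{1/4}\rceil$, and $\eta_t:=0$ for $t>T$. Note that $L\ge3$ and $1+2\ln m\le L$. Let $\tau$ be the first time with $|x_t|>L$, or $T+1$ if there is none. Define the deterministic sums
$$S_t:=\sum_{i=t}^{t+m-1}\eta_i,\qquad S_t':=\sum_{i=t}^{t+m^2-1}\eta_i\,\mathbb 1\{\eta_i\ge m\}.$$

We build a modified process in which arm 1 is *forced* at certain iterations $t<\tau$. All other draws follow the original law. The process has three phases.

- **Phase 1:** force arm 1 when $\eta_t\ge m$.
- **Phase 2:** force arm 1 when $\eta_t\ge1$ or $p_t\le e^4q$, where $q:=2L/m$.
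- **Phase 3:** always force arm 1.

The process starts in Phase 1. Before each draw, it moves permanently to Phase 3 if $p_tS_t>L$. Otherwise, if it is in Phase 1 and $p_tS'_t>L$, it moves to Phase 2. We bound the sum of $p_t$ over the forced iterations on every path.

*Phase 3.* Suppose this phase starts at $t$. Forced steps do not decrease $p$, so the next $m$ steps would lower the margin by at least $2p_tS_t>2L$. Hence $\tau\le t+m$, and the phase contributes at most $m$.

*Phase 2.* Suppose this phase starts at $t$. Let $t'$ be the last index in $[t,t+m^2)$ with $\eta_{t'}\ge m$, which exists because $S'_t>0$. We claim that the phase does not continue past $t'$.

Within the phase, $p_i\ge q$ implies $p_{i+1}\ge q$. Indeed, a forced step does not decrease $p$, while an unforced step has $p_i>e^4q$ and $\delta_i\le4$. If the process is still in Phase 2 at $t'$, then $p_{t'}m\le p_{t'}S_{t'}\le L$, so $p_{t'}<q$.It follows that $p_i<q$ for all $i\in[t,t']$, so all these steps are forced. They lower the margin by at least $2p_tS'_t>2L$, which gives $\tau\le t'+1$. Phase 2 therefore lasts at most $m^2$ iterations.

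Its steps with $p_i\le e^4q$ contribute at most $m^2e^4q\le110Lm$. To count the steps with $\eta_i\ge1$, split the phase into at most $m$ blocks of at most $m$ consecutive iterations. In each block, the $j$-th such step from the end has $S_i\ge j$, and so $p_i\le L/j$. Each block contributes at most $L(1+\ln m)\le L^2$, for a total of $L^2m$.

*Phase 1.* Split this phase into at most $m^2$ blocks of at most $m^2$ consecutive iterations. In each block, the $j$-th forced step from the end has $S'_i\ge jm$, and so $p_i\le L/(jm)$. Each block contributes at most $L(1+2\ln m)/m\le L^2/m$, for a total of $L^2m$.

*Change of measure.* Adding the three phases, every path of the modified process satisfies
$$\sum_{t\text{ forced}}p_t\le(1+110L+2L^2)\,m\le40L^2m.$$
For $x_t\ge-L$,
$$\frac{-\ln(1-p_t)}{p_t}=(1+e^{x_t})\ln(1+e^{-x_t})\le L+2\le2L.$$
On paths of the modified process, the density of the original law with respect to the modified law is thus
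$$\prod_{t\text{ forced}}(1-p_t)\ge e^{-80L^3m}.$$
Every unforced step before $\tau$ has $\eta_t<m$, so the modified process always satisfies $x_\tau\le L+4m$. Under the original law, therefore,
$$\Pr[x_\tau\le L+4m]\ge e^{-80L^3m}.$$

*After time $\tau$.* Suppose $\tau\le T$. As long as only the more likely arm is drawn, each step moves the margin by at most $4T^ke^{-|x_t|}$. By induction, the total movement is at most $4T^{k+1}e^{1-L}=4e^{-2}<1$. The probability of ever drawing the other arm is at most $Te^{1-L}<1/2$.

We conclude that $x_{T+1}\le L+4m+1$ with probability at least $\frac12e^{-80L^3m}$. On this event $p_{T+1}\ge\frac12e^{-L-4m-1}$. Hence
$$\mathbb E[p_{T+1}]\ge\tfrac14\,e^{-80L^3m-L-4m-1}\ge e^{-81L^3m}.\qquad∎$$

## Appendix D. Proof of Theorem 3

**Proof** The stated bound exceeds $1$ unless $m\ge\max\{56,\,48K/\Delta\}$, so assume this. Here $H=d_t=1$ and $X_t\in[-2,-1]$, and a long step is one with $\eta_t=m$. Define
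$$\mathcal R:=\{\theta:\ \theta(a)\le\theta(a^*)+\Delta/4\ \text{ for all }a\}.$$
On $\mathcal R$ we have $\pi(a)\le(1+\Delta/2)\pi(a^*)$. Hence $\pi(a^*)\ge1/(2K)$, and $\pi(a)\le3/5$ for $a\ne a^*$. A long step from $\mathcal R$ therefore has $p_t\le1/m$. By Lemma 4, it ends with margin at least $\ln(m-1)-4\ge0$, so $a^*$ still has the largest logit.

*The iterates stay in $\mathcal R$.* Following the approach of [7], we control the pairwise differences $D_t:=\theta_t(a^*)-\theta_t(a)$ for $a\ne a^*$. Suppose $\theta_t\in\mathcal R$ and $D_t\le0$. Then the step is short, and $(1-\Delta/4)\pi_t(a)\le\pi_t(a^*)\le\pi_t(a)$. We get $|D_{t+1}-D_t|\le4/m$ and
$$\mathbb E_t[D_{t+1}-D_t]=\frac{\pi_t(a)\,[r(a^*)-r(a)]+[\pi_t(a^*)-\pi_t(a)]\,A_t(a^*)}m\ge\frac{3\Delta\,\pi_t(a)}{4m},$$
$$\mathbb E_t(D_{t+1}-D_t)^2\le\frac{4\,[\pi_t(a^*)+\pi_t(a)]}{m^2}\le\frac{8\,\pi_t(a)}{m^2}.$$
With $\lambda:=\Delta m/12$, these imply $\mathbb E_te^{-\lambda(D_{t+1}-D_t)}\le1$.

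Suppose $\mathcal R$ is first left through action $a$. Then some run of consecutive steps of this kind takes $D$ from at least $-4/m$ to below $-\Delta/4$. By Lemma 10(b) and a union bound over $a$ and the start of the run, the probability of leaving $\mathcal R$ is at most
$$KT\,e^{-\lambda(\Delta/4-4/m)}\le2KT\,e^{-\Delta^2m/48}.$$

*There are many long steps.* We have $\Delta p_t\le A_t(a^*)\le1$, and $A_t(a)\le A_t(a^*)-\Delta$ for $a\ne a^*$. On $\mathcal R$, it follows that
$$\Gamma_t\ge\pi_t(a^*)\Big[A_t(a^*)-\Big(1+\frac\Delta2\Big)\big(A_t(a^*)-\Delta\big)_+\Big]\ge\pi_t(a^*)\,\frac{\Delta p_t}2\ge\frac{\Delta}{4K}\,p_t.$$
Apply Lemma 5 with $\alpha=\Delta/(4K)$ and $\nu=1/(2K)$. Its event fails with probability at most $Te^{-\Delta m/(320K)}$.

Suppose this event holds and the iterates stay in $\mathcal R$. By Lemma 5(b), any $\lceil44K^2m^2/\Delta\rceil$ consecutive short steps end with $p_t\le1/m$, which triggers a long step. Since $T\ge m^4$, there are at least $N:=\lfloor\Delta m^2/(46K^2)\rfloor$ long steps.

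*One of them is a hit.* The first step is short. Any short step starts with $p_t>1/m$ and ends with $p_{t+1}\ge e^{-4/m}/m\ge1/(2m)$. A long step that is not a hit increases $p$. Up to and including the first hit, every long step is therefore a hit with conditional probability $p_t\ge1/(2m)$. The probability that $N$ long steps occur without a hit is at most
$$e^{-N/(2m)}\le2e^{-\Delta m/(92K^2)}.$$

*Conclusion.* By Lemma 4(b), the margin after a hit is at least $\ln(m-1)+m-2\ge m$. While the margin stays above $m-1$, every step is long and lowers it by at most $4me^{1-m}$. Since $4mTe^{1-m}\le64m^5e^{1-m}<1$, we obtain $p_{T+1}\le e^{1-m}$. Adding the failure probabilities,
$$\mathbb E[f^*-f(\theta_{T+1})]\le e^{1-m}+2KTe^{-\frac{\Delta^2m}{48}}+Te^{-\frac{\Delta m}{320K}}+2e^{-\frac{\Delta m}{92K^2}}\le4KT\,e^{-\frac{\Delta^2m}{160K^2}}.\qquad∎$$

## Appendix E. Extra Lemmas

**Lemma 9 (Properties of the objective [1, 11])**

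*(a) Formula (1) holds for every initial distribution, including point masses.*

*(b) The gradient $\nabla f$ is $8H^3$-Lipschitz in the Euclidean norm.*

*(c) For every policy $\pi$,*
$$f^*-V^\pi(\rho)=H\sum_sd^\pi(s)\sum_a\pi(a|s)\,[V^*(s)-Q^*(s,a)]\le H^2\max_s\,[1-\pi(a^*(s)|s)].$$

**Lemma 10 (Standard probability inequalities)**

*(a) (Hoeffding's lemma) If $Y$ takes values in an interval of length $\ell$, then $\ln\mathbb Ee^{Y}\le\mathbb EY+\ell^2/8$.*

*(b) (Ville's inequality) A nonnegative supermartingale started at $1$ ever reaches $y>0$ with probability at most $1/y$.*

*(c) (Maximal Azuma–Hoeffding inequality) If a real martingale starts at $M_0=0$ and has increments bounded by $\ell$ in absolute value, then $\Pr[\max_{j\le n}|M_j|\ge y]\le2\exp(-y^2/(2n\ell^2))$.*
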